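# Binary Best-Response Dynamics with Unequal Activation Rates: When Fluctuations Vanish with Population Size and How Large They Can Remain

Claude

*Autonomous unpublished manuscript*

**Abstract.** In repeated binary choice, coordinators adopt an action when it is common enough, and anticoordinators when it is rare enough. Aghaeeyan and Ramazi showed that a large, well-mixed, nondegenerate population of the two concentrates near equilibria if all agents are activated equally often. We ask how far such a population can swing when the agents have finitely many different activation rates. The swing is the long-run oscillation of the proportion of adopters, measured in the mean dynamics or over time windows of fixed length in a large population. We prove that it vanishes for all thresholds and group sizes if and only if no coordinator is faster than an anticoordinator. If coordinators have rate $\lambda_{\rm c}$ and anticoordinators have rate $\lambda_{\rm a}<\lambda_{\rm c}$, its supremum is exactly $1-\lambda_{\rm a}/\lambda_{\rm c}$. If all rates lie within a factor $\kappa$, it is at most $2(\kappa-1)/(\kappa+1)$. The sharp bound $1-1/\kappa$ holds when the coordinators share one rate or the equilibrium proportion is unique. Finally, any three distinct rates, each carried by agents of both kinds, admit threshold distributions with chaotic mean dynamics.

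## I. Introduction

People who face the same yes-or-no choice rarely reconsider it equally often. Some follow a trend daily, and others look at it once a season. In threshold models of such choices [2], a *coordinator* adopts an action when enough others have adopted it, and an *anticoordinator* adopts it when few enough have.

A population of only one kind settles under asynchronous updating [3]. A mixed population may have no equilibrium [4] and may fluctuate forever [5], [6]. Aghaeeyan and Ramazi [1] let a mixed population grow, keeping finitely many thresholds that satisfy a nondegeneracy assumption. They proved that the mean dynamics converge and, using [7], that the invariant measures concentrate near the equilibria. Their analysis rests on a closed scalar equation for the proportion of adopters, an aggregation property that also appears in [8]. That equation is available because every agent is activated with the same probability.

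It is classical that fast positive feedback combined with slow negative feedback can oscillate [9]. It is also classical that a Lyapunov function may exist when the negative feedback is fast enough [10], [11]. For conformists and nonconformists, cycles have been derived from asymmetric interactions [12], [13] and from delays or time scales [14]. These studies treat particular response functions or give sufficient conditions for stability. To our knowledge, the following question has not been considered.

*Knowing only the activation rates, how large can the fluctuations of a large population be?*

The paper makes four contributions. Throughout, there are finitely many rates, and the threshold distributions are arbitrary.

*i)* If no coordinator is faster than an anticoordinator, the proportion of adopters converges in the mean dynamics, and the invariant measures concentrate near equilibria (**Theorems 1 and 5**). This extends the convergence results of [1] and removes their nondegeneracy assumption. The condition on the rates cannot be weakened (**Corollary 1**).

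*ii)* If the rates lie within a factor $\kappa$, the long-run swing is at most $2(\kappa-1)/(\kappa+1)$. It is at most $1-1/\kappa$ if the coordinators share one rate or the equilibrium proportion is unique (**Theorem 2**). The bounds do not depend on the number or spacing of the thresholds.

*iii)* With one rate for each kind of agent, the supremum of the swing is exactly $\max\{0,1-\lambda_{\rm a}/\lambda_{\rm c}\}$ (**Theorem 3**). Finite populations come arbitrarily close to this value. They do so forever if thresholds may coincide, and for an exponentially long time with distinct thresholds (**Theorem 6**).

*iv)* With any $d$ distinct rates, each carried by both kinds of agents, the mean dynamics can reproduce a scaled copy of any observable $d$-dimensional system whose nonlinearity depends on one scalar output, on any bounded region (**Theorem 4**). Three rates therefore suffice for chaos (**Corollary 2**).

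### Notations

We write $[n]=\{1,\dots,n\}$ and $u^\pm=\max\{\pm u,0\}$. Population states are in boldface, and $|\cdot|$ is the $1$-norm. The *level* of a state $\boldsymbol x$ is $x=\sum_p x_p$. The oscillation of a function $u$ on an interval $I$ is $\operatorname{osc}_I u=\sup_I u-\inf_I u$.

## II. Problem Formulation

Each of $N$ agents plays $\mathtt A$ or $\mathtt B$. Agent $i$ has a threshold $\tau(i)\in(0,1)$ and observes $x^N_{-i}$, the number of other $\mathtt A$-players divided by $N$. As in [1], a coordinator prefers $\mathtt A$ if and only if $x^N_{-i}\ge\tau(i)$, and an anticoordinator prefers $\mathtt A$ if and only if $x^N_{-i}\le\tau(i)$.

The agents form $n$ *classes*. Class $p$ has an activation rate $\lambda_p>0$ and consists either of coordinators ($\sigma_p=1$) or of anticoordinators ($\sigma_p=-1$). Thresholds may vary within a class. Put
$$\kappa=\max_p\lambda_p\big/\min_p\lambda_p .$$

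Let $\lambda(i)$ be the rate of agent $i$, and let $\Delta=1/\sum_i\lambda(i)$. At each time in $\Delta\mathbb Z_{\ge0}$, one agent is drawn independently of the past and switches to her preferred strategy. Agent $i$ is drawn with probability $\lambda(i)\Delta$. The vector of strategies is then a Markov chain. Equal rates give the model of [1].

Let $x^N_p(t)$ be the number of $\mathtt A$-players in class $p$ divided by $N$, interpolated linearly in time. These numbers form the state $\boldsymbol x^N(t)$.

**Definition 1.** A *profile* $m=(m_1,\dots,m_n)$ is a list of Borel measures on $(0,1)$ whose masses $\rho_p\ge 0$ sum to one. A finite population has the profile $m^N$ that places mass $1/N$ at each agent's threshold. The population is *$\delta$-close* to $m$ if $N\ge1/\delta$ and each $m^N_p$ is within Lévy–Prokhorov distance $\delta$ of $m_p$. A sequence of populations *approaches* $m$ if it is eventually $\delta$-close for every $\delta>0$.

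**Remark 1.** The minimal invariant sets of the chain depend only on which transitions are possible, so they do not depend on the rates. We study the fluctuations that are actually observed, namely $\operatorname{osc}_{[t,t+T]}x^N$ for fixed $T$ and large $N$.

## III. Background

We use the following known results.

**(B1)** Let $u$ be a Lipschitz real function and $g$ a bounded Borel function. Then $\int_0^{u(t)}g$ has derivative $g(u)\dot u$ almost everywhere (a.e.). Also, $\dot u=0$ a.e. on the preimage of a null set, and $u$ maps both null sets and the set $\{\dot u=0\}$ to null sets [17].

**(B2)** Suppose the right-hand side of a differential inclusion has a closed graph, nonempty convex values and at most linear growth. Then solutions exist for all positive times, and locally uniform limits of solutions are solutions [18].

**(B3)** If a martingale has increments bounded by $b$, then $\mathbb P[\max_{j\le k}|M_j-M_0|\ge\delta]\le2e^{-\delta^2/(2kb^2)}$ [19].

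**(B4)** A matrix $\Gamma$ and a vector $h$ form an *observable* pair if $h^\top v\neq0$ for every complex eigenvector $v$ of $\Gamma$. In that case $k$ can be chosen so that $\Gamma-kh^\top$ has any prescribed real spectrum [20].

**(B5)** Chua's circuit is the system
$$\dot z_1=a_1(z_2-z_1)-g(z_1),\qquad \dot z_2=a_2(z_1-z_2)+a_3z_3,\qquad \dot z_3=-a_4z_2-a_5z_3 .$$
For suitable constants with $a_1a_3\ne0$ and a continuous piecewise linear $g$, it has a compact invariant set of positive topological entropy. The proof, due to Galias [16], is computer-assisted.

## IV. The Link to the Mean Dynamics

The *response* of class $p$ at level $\xi$ is the interval
$$F_p(\xi)=\begin{cases}\big[m_p\{\tau<\xi\},\ m_p\{\tau\le\xi\}\big],&\sigma_p=1,\\[2pt] \big[m_p\{\tau>\xi\},\ m_p\{\tau\ge\xi\}\big],&\sigma_p=-1.\end{cases}$$

**Definition 2.** The *mean dynamics* on $\mathcal X=\prod_p[0,\rho_p]$ are
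$$\dot x_p\in\lambda_p\big(F_p(x)-x_p\big),\qquad p\in[n].\tag{1}$$
A state is an *equilibrium* if $x_p\in F_p(x)$ for all $p$, and $\mathcal E$ is the set of equilibria. The *swing* of a solution is $\limsup_{t\to\infty}x(t)-\liminf_{t\to\infty}x(t)$. The *amplitude* $\operatorname{Amp}(m)$ is the supremum of the swings of all solutions.

The box $\mathcal X$ is forward invariant, and (B2) applies to (1). The next two results connect (1) with finite populations. They follow the standard stochastic approximation argument [7], and we prove the versions we need. All proofs are in the Appendix.

**Lemma 1.** *For every profile $m$ and all $T,\varepsilon>0$, there are $\delta,\gamma>0$ with the following property. Take any population that is $\delta$-close to $m$, any initial condition and any $t\ge0$. With probability at least $1-2ne^{-\gamma N}$, the path $\boldsymbol x^N$ is within $\varepsilon$ of some solution of (1) throughout $[t,t+T]$.*

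A *typical time* is a random time $U_N$ that is independent of the dynamics and uniform on $[0,T_N]$, where $T_N\to\infty$ at any speed.

**Proposition 1.** *Let populations with arbitrary initial distributions approach $m$, and let $U_N$ be a typical time. For all $T,\varepsilon>0$,*
$$\mathbb P\big[\operatorname{osc}_{[U_N,U_N+T]}x^N\ge\operatorname{Amp}(m)+\varepsilon\big]\to0 .$$
*If every solution of (1) approaches $\mathcal E$, then $\operatorname{dist}(\boldsymbol x^N(U_N),\mathcal E)\to0$ in probability.*

## V. The Analysis of the Mean Dynamics

### A. Intuition and example

**Example 1.** Let coordinators have mass $5/13$ and anticoordinators mass $8/13$, all with threshold $1/2$. With equal rates, the level reaches $1/2$ and stays there.

Now give the coordinators rate $2$ and the anticoordinators rate $1$. Start from $(x_{\rm c},x_{\rm a})=(1,12)/26$ and write $z=e^{-t}$. One solution is
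$$x_{\rm c}=\frac{10-9z^2}{26},\qquad x_{\rm a}=\frac{12z}{26},\qquad x-\frac12=\frac{3(1-z)(3z-1)}{26}.$$
At $t=\ln3$ the level is again $1/2$, and the state is the initial one with $\mathtt A$ and $\mathtt B$ exchanged. The solution therefore continues periodically, with $x$ moving between $6/13$ and $7/13$.

The cycle is driven by anticoordinators whose threshold has been passed but who have not yet reacted. Their number decays exponentially in time, which limits how far they can carry the population.

### B. Convergence

**Condition 1.** No coordinating class has a higher rate than an anticoordinating class.

**Theorem 1.** *Under Condition 1, for every profile and every solution of (1), the level $x(t)$ converges and $\boldsymbol x(t)$ approaches $\mathcal E$. If no two of the measures $m_p$ share an atom, $\boldsymbol x(t)$ converges to a single equilibrium.*

The proof uses a Lyapunov function in the spirit of the mixed potentials of [10], [11].

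### C. The size of the fluctuations

**Theorem 2.** *For all rates and every profile, the following hold.*

1. *We have*
$$\operatorname{Amp}(m)\le2\min_{\lambda>0}\sum_p\rho_p\Big|1-\frac{\lambda}{\lambda_p}\Big|\le2\,\frac{\kappa-1}{\kappa+1}.$$
2. *If all coordinating classes have the same rate, then $\operatorname{Amp}(m)\le1-1/\kappa$.*
3. *If all equilibria have the same level, then $\operatorname{Amp}(m)\le1-1/\kappa$.*

The idea behind Parts 1 and 2 is to measure the distance between two levels by a lower bound on the time needed to travel between them. In this metric, the influence of each threshold decays exponentially. Integrating over the levels then bounds the range of any solution, periodic or not.

**Theorem 3.** *Consider one coordinating class of rate $\lambda_{\rm c}$ and one anticoordinating class of rate $\lambda_{\rm a}$. Then*
$$\sup_m\operatorname{Amp}(m)=\max\{0,\ 1-\lambda_{\rm a}/\lambda_{\rm c}\}.$$
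*If $\lambda_{\rm c}>\lambda_{\rm a}$ and $\varepsilon>0$, there is a profile with bounded densities, anticoordinating mass $\lambda_{\rm a}/(2\lambda_{\rm c})$ and a single equilibrium, for which every other solution has swing at least $1-\lambda_{\rm a}/\lambda_{\rm c}-\varepsilon$.*

For instance, a $5\%$ minority of anticoordinators who are ten times slower than the rest can keep the level moving between about $5\%$ and $95\%$.

If Condition 1 fails, we may put all the mass on two classes that violate it and apply Theorem 3. Together with Theorem 1, this gives the following.

**Corollary 1.** *For given classes and rates, $\operatorname{Amp}(m)=0$ for every profile if and only if Condition 1 holds.*

### D. The form of the fluctuations

Nearly equal rates force the fluctuations to be small, but they allow them to be complicated. Consider a system that is linear up to output injection [15]:
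$$\dot z=\Gamma z+g(h^\top z),\qquad z\in\mathbb R^d,\tag{2}$$
where $(\Gamma,h)$ is observable and $g:\mathbb R\to\mathbb R^d$ is locally Lipschitz.

**Theorem 4.** *Take any $d$ distinct rates, with one coordinating and one anticoordinating class at each. For every system (2) and every bounded set $\mathcal B\subset\mathbb R^d$, there are a profile with bounded densities, a number $\eta>0$ and an affine map $\pi$ such that:*

1. *$\pi(\mathcal X)\supset\mathcal B$, and $x=\frac12+\eta\,h^\top\pi(\boldsymbol x)$ on $\mathcal X$;*
2. *if a solution $z(t)$ of (2) stays in $\mathcal B$ and $\pi(\boldsymbol x(0))=z(0)$, then $\pi(\boldsymbol x(t))=z(t)$ for all $t\ge0$.*

**Corollary 2.** *For any three distinct rates, each carried by both kinds of agents, there is a profile with bounded densities whose mean dynamics have positive topological entropy.*

## VI. The Long-Run Behavior of Large Finite Populations

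**Theorem 5.** *Let populations with arbitrary initial distributions approach a profile $m$. Let $U_N$ be a typical time, and let $T,\varepsilon>0$.*

1. *With probability tending to one, $\operatorname{osc}_{[U_N,U_N+T]}x^N$ exceeds none of the applicable bounds of Theorem 2 by more than $\varepsilon$.*
2. *Under Condition 1, this oscillation tends to zero in probability. Moreover, any invariant probability measures $\mu^N$ of the chains satisfy $\mu^N\{\operatorname{dist}(\boldsymbol x^N,\mathcal E)>\varepsilon\}\to0$.*

A large amplitude does not by itself imply large fluctuations in finite populations, since the chain might stay near an unstable equilibrium. The next theorem gives matching lower bounds for the chain itself.

**Theorem 6.** *Consider the two classes of Theorem 3 with $\lambda_{\rm c}>\lambda_{\rm a}$. Fix $\varepsilon>0$ and put $L=1-\lambda_{\rm a}/\lambda_{\rm c}-\varepsilon$.*

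1. *There are $T,\gamma>0$ and populations of all sufficiently large odd sizes $N$, approaching a fixed profile, such that for every initial condition and every $t\ge0$,*
$$\mathbb P\big[\operatorname{osc}_{[t,t+T]}x^N\ge L\big]\ge1-8e^{-\gamma N}.$$
2. *There is a profile $m$ with a single equilibrium $\boldsymbol e$ such that, for every $\varrho>0$, some $\delta,T,\gamma>0$ have the following property. Start any population that is $\delta$-close to $m$ at distance at least $\varrho$ from $\boldsymbol e$. With probability at least $1-4e^{-\gamma N}$, its level oscillates by at least $L$ in each of the first $\lfloor e^{\gamma N}\rfloor$ windows $[jT,(j+1)T]$.*

**Remark 2.** Part 1 covers stationary chains, and its construction gives coordinators and anticoordinators a common threshold. Part 2 needs no such coincidence. Profiles with finitely many distinct irrational thresholds and rational masses are dense, and they satisfy Assumption 1 of [1]. By Part 2 and Proposition 1 with $T_N=N$, the supremum in Theorem 3 is unchanged when restricted to these profiles. For them we claim only an exponentially long oscillation, because the finite chain may eventually be absorbed.

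**Revisiting Example 1.** With rates $2$ and $1$, the cycle found there has swing $1/13$. Other profiles bring the swing arbitrarily close to $1/2$, and none exceeds $1/2$. If the two rates are exchanged, the fluctuations vanish for every profile.

## VII. Concluding Remarks

Uniform activation lies on the boundary of the set of rates for which fluctuations always vanish. When coordinators are $\kappa$ times as fast as anticoordinators, the worst-case swing is $1-1/\kappa$.

We have not determined the exact worst case for general rates within a factor $\kappa$. The unresolved populations have both several coordinator rates and several equilibrium levels. Our results place the overall supremum between $1-1/\kappa$ and $\min\{1,2(\kappa-1)/(\kappa+1)\}$. The ratio of these two numbers is at most $3/2$, and it tends to one as $\kappa\to1$ and as $\kappa\to\infty$. Whether $1-1/\kappa$ is always an upper bound remains open.

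## References

[1] A. Aghaeeyan and P. Ramazi, "From discrete to continuous binary best-response dynamics: Discrete fluctuations almost surely vanish with population size," arXiv:2311.01995.

[2] M. Granovetter, "Threshold models of collective behavior," *Amer. J. Sociol.*, vol. 83, 1978.

[3] P. Ramazi, J. Riehl, and M. Cao, "Networks of conforming or nonconforming individuals tend to reach satisfactory decisions," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[4] M. Vanelli, L. Arditti, G. Como, and F. Fagnani, "On games with coordinating and anti-coordinating agents," arXiv:1912.02000.

[5] M. Grabisch and F. Li, "Anti-conformism in the threshold model of collective behavior," *Dyn. Games Appl.*, vol. 10, 2020.

[6] P. Ramazi and M. H. Roohi, "Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators," arXiv:2202.00223.

[7] G. Roth and W. H. Sandholm, "Stochastic approximations with constant step size and differential inclusions," *SIAM J. Control Optim.*, vol. 51, 2013.

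[8] J. C. Ely and W. H. Sandholm, "Evolution in Bayesian games I: Theory," *Games Econ. Behav.*, vol. 53, 2005.

[9] H. R. Wilson and J. D. Cowan, "Excitatory and inhibitory interactions in localized populations of model neurons," *Biophys. J.*, vol. 12, 1972.

[10] R. K. Brayton and J. K. Moser, "A theory of nonlinear networks. I," *Quart. Appl. Math.*, vol. 22, 1964.

[11] H. S. Seung, T. J. Richardson, J. C. Lagarias, and J. J. Hopfield, "Minimax and Hamiltonian dynamics of excitatory-inhibitory networks," *Adv. Neural Inf. Process. Syst.*, vol. 10, 1998.

[12] K. Matsuyama, "Custom versus fashion: Path-dependence and limit cycles in a random matching game," Discussion Paper 1030, Northwestern University, 1992.

[13] F. Collet, M. Formentin, and D. Tovazzi, "Rhythmic behavior in a two-population mean-field Ising model," *Phys. Rev. E*, vol. 94, 2016.

[14] J. D. Touboul, "The hipster effect: When anti-conformists all look the same," arXiv:1410.8001.

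[15] A. J. Krener and A. Isidori, "Linearization by output injection and nonlinear observers," *Syst. Control Lett.*, vol. 3, 1983.

[16] Z. Galias, "Positive topological entropy of Chua's circuit: A computer assisted proof," *Int. J. Bifurcation Chaos*, vol. 7, 1997.

[17] J. Serrin and D. E. Varberg, "A general chain rule for derivatives and the change of variables formula for the Lebesgue integral," *Amer. Math. Monthly*, vol. 76, 1969.

[18] J.-P. Aubin and A. Cellina, *Differential Inclusions*. Springer, 1984.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[20] E. D. Sontag, *Mathematical Control Theory*, 2nd ed. Springer, 1998.

## Appendix: Proofs

### A. Basic facts

Solutions of (1) are uniformly Lipschitz. For a solution, put $f_p=x_p+\dot x_p/\lambda_p$, so that $f_p(t)\in F_p(x(t))$ a.e. For $t\ge t_0$,
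$$x_p(t)=e^{-\lambda_p(t-t_0)}x_p(t_0)+\int_0^{t-t_0}\lambda_pe^{-\lambda_ps}f_p(t-s)\,ds.\tag{3}$$
An *entire* solution is one defined on all of $\mathbb R$ with values in $\mathcal X$. For such a solution we may let $t_0\to-\infty$ in (3). If $\boldsymbol x(t_j)\to\boldsymbol y$ with $t_j\to\infty$, then by (B2) a subsequence of the shifts $\boldsymbol x(t_j+\cdot)$ converges to an entire solution through $\boldsymbol y$. That solution lies in the limit set of $\boldsymbol x$.

A level is *regular* if it is not an atom of any $m_p$. All but countably many levels are regular, and each $F_p$ is single-valued and continuous at a regular level. Write
$$G=\sum_p\lambda_pF_p,\qquad S(\boldsymbol x)=\sum_p\lambda_px_p .$$
By (1) and (B1), for a.e. $t$,
$$\dot x=G(x)-S(\boldsymbol x)\ \text{ if $x$ is regular},\qquad \dot x=0\ \text{ otherwise}.\tag{4}$$

### B. Proof of Lemma 1

Let $\bar{\boldsymbol x}^N(s)$ be the state at the last multiple of $\Delta$ not exceeding $s$. Let $Nf^N_p(s)$ be the number of agents of class $p$ who prefer $\mathtt A$ at that moment. The conditional mean of one increment of $x^N_p$ is $\Delta\lambda_p(f^N_p-\bar x^N_p)$. Hence
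$$x^N_p(s)=x^N_p(0)+\int_0^s\lambda_p(f^N_p-\bar x^N_p)+M_p(s),\tag{5}$$
where $M_p$ linearly interpolates a martingale with increments at most $2/N$.

Call $M_p$ *$\delta$-small* on $[t,t+T]$ if $|M_p(s)-M_p(t)|\le\delta$ there. The window meets at most $TN\max_p\lambda_p+2$ steps. By (B3), each $M_p$ is $\delta$-small with probability at least $1-2e^{-\gamma N}$, where $\gamma>0$ depends only on $\delta$, $T$ and the rates.

It remains to find $\delta$ such that, in a $\delta$-close population, every path with $\delta$-small martingales is within $\varepsilon$ of a solution. Suppose there is no such $\delta$. Take counterexamples with $\delta\to0$ and shift their windows to $[0,T]$.

The paths are uniformly Lipschitz. Along a subsequence, $\boldsymbol x^N\to\boldsymbol x$ uniformly and $f^N_p\to f_p$ weakly in $L^2[0,T]$. Every agent observes a proportion within $1/N$ of $\bar x^N(s)$, and $m^N_p\to m_p$ weakly. So, for each $s$, all limit points of $f^N_p(s)$ lie in the interval $F_p(x(s))$. Fatou's lemma gives $f_p(s)\in F_p(x(s))$ a.e. Passing to the limit in (5) shows that $\boldsymbol x$ solves (1), a contradiction. ∎

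### C. Proof of Proposition 1

The paths $\boldsymbol x^N(U_N+\cdot)$ are uniformly Lipschitz, so their laws are tight for locally uniform convergence. Let $Q$ be a limit law. By Lemma 1 and (B2), $Q$ is carried by solutions of (1). It is shift-invariant, because the laws of $U_N$ and $U_N+s$ differ by at most $s/T_N$ in total variation. Therefore
$$Q\big[\operatorname{osc}_{[0,T]}x\ge\operatorname{Amp}(m)+\varepsilon\big]=\lim_{s\to\infty}Q\big[\operatorname{osc}_{[s,s+T]}x\ge\operatorname{Amp}(m)+\varepsilon\big]=0,$$
by dominated convergence. The event on the left is closed, so the portmanteau theorem gives the first claim. The same argument with the event $\{\operatorname{dist}(\boldsymbol x(0),\mathcal E)\ge\varepsilon\}$ gives the second. ∎

### D. Proof of Theorem 1

By Condition 1, there is $\lambda>0$ with $\lambda-\lambda_p=\sigma_p|\lambda-\lambda_p|$ for all $p$.

*Step 1: a Lyapunov function.* Using the quantiles of $m_p$, choose a monotone function $q_p:[0,\rho_p]\to[0,1]$ with $y\in F_p(q_p(y))$ for all $y$. Since $\sigma_pF_p$ is nondecreasing,
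$$\sigma_p\big(x-q_p(x_p)\big)\dot x_p=\lambda_p\sigma_p\big(x-q_p(x_p)\big)(f_p-x_p)\ge0 .$$
Define
$$W(\boldsymbol x)=\frac{\lambda x^2}{2}-\int_0^xG+\sum_p(\lambda_p-\lambda)\Big(x\,x_p-\int_0^{x_p}q_p\Big).$$
By (B1) and (4), a.e.,
$$\dot W=\dot x\,\big(S(\boldsymbol x)-G(x)\big)+\sum_p(\lambda_p-\lambda)\big(x-q_p(x_p)\big)\dot x_p\le-\dot x^2 .$$
As $W$ is bounded, $\int_0^\infty\dot x^2<\infty$.

*Step 2: limit points are equilibria.* Let $\boldsymbol y$ be a limit point. By Step 1, the entire solution through $\boldsymbol y$ obtained in Appendix A has constant level $y$. By (3), $y_p$ is an average of points of the interval $F_p(y)$. Hence $\boldsymbol y\in\mathcal E$.

*Step 3: the level converges.* Suppose $l=\liminf x<r=\limsup x$. Every level in $(l,r)$ is the level of a limit point. By Step 2, $\sum_pF_p(\xi)=\xi$ at every regular $\xi\in(l,r)$.

Fix a regular $\xi_0\in(l,r)$ and $\varepsilon>0$. The level $\xi_0$ is visited at arbitrarily late times. By Step 2, there is $t_0$ with $x(t_0)=\xi_0$ and $|x_p(t_0)-F_p(\xi_0)|\le\varepsilon$ for all $p$.

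Let $R(t)=\max_{[t_0,t]}x$. If $x(t)=R(t)$ is regular, then (3) and the monotonicity of $\sigma_pF_p$ give
$$\sigma_p\big(x_p(t)-F_p(x(t))\big)\le\varepsilon e^{-\lambda_p(t-t_0)}.$$
If also $x(t)<r$, then $\sum_p(x_p-F_p(x))=0$. So at a.e. such time,
$$\dot x=\sum_p(\lambda-\lambda_p)\big(x_p-F_p(x)\big)\le\varepsilon\sum_p|\lambda-\lambda_p|\,e^{-\lambda_p(t-t_0)}.$$
We have $\dot R=\dot x$ a.e. where $R=x$, and $\dot R=0$ a.e. where $R>x$ or $R$ is not regular. Thus, until $R$ reaches $r$,
$$R(t)\le\xi_0+\varepsilon\sum_p|1-\lambda/\lambda_p| .$$
For small $\varepsilon$, the right side is a constant below $r$. This contradicts $\limsup x=r$.

Finally, suppose no atom is shared. At the limiting level, at most one $F_p$ is multivalued, so there is only one equilibrium of that level. ∎

### E. Proof of Theorem 2

Fix a solution with $l=\liminf x<r=\limsup x$. Let $\Omega$ be its limit set, and fix $\varepsilon>0$.

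*Step 1: a family $\mathcal S$ of solutions.* We distinguish two cases.

*Case 1:* there is $t_0$ with $\operatorname{dist}\big(x_p(t_0),F_p(x(t_0))\big)\le\varepsilon$ for all $p$. Let $\mathcal S$ consist of the given solution on $[t_0,\infty)$, and put $\xi_0=x(t_0)$.

*Case 2:* there is no such $t_0$. Let $\mathcal S$ consist of all entire solutions in $\Omega$, and choose $\xi_0$ arbitrarily. No member of $\mathcal S$ has a constant regular level. Indeed, by (3) it would be an equilibrium in $\Omega$, and continuity of the $F_p$ at its level would put us in Case 1.

For $\xi\in(l,r)$, let $\mathcal K_\xi$ be the nonempty set of states of level $\xi$ visited by members of $\mathcal S$. Define
$$V(\xi)=\sup_{\mathcal K_\xi}S-\inf_{\mathcal K_\xi}S .$$
The visited states form a countable increasing union of compact sets. So $V$ is an increasing limit of upper semicontinuous functions, and it is Borel.

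*Step 2: $V$ bounds the speed and is positive a.e.* Let $\xi\in(l,r)$ be regular. The given solution reaches $\xi$ from below at arbitrarily late times. At each such time $S\le G(\xi)$, since otherwise $\dot x<0$ a.e. nearby. In Case 1 the late ones among these states lie in $\mathcal K_\xi$, and in Case 2 their limit points do. Arrivals from above give the opposite inequality. Hence
$$\inf_{\mathcal K_\xi}S\le G(\xi)\le\sup_{\mathcal K_\xi}S .$$
By (4), every member of $\mathcal S$ satisfies
$$|\dot x|\le V(x)\quad\text{for a.e. $t$ with }x(t)\in(l,r).\tag{6}$$

By (B1) and (6), $V>0$ at a.e. level in $(l,r)$ visited by any one member of $\mathcal S$. In Case 1 this covers $(l,r)$. In Case 2, every regular level in $(l,r)$ belongs to a nondegenerate interval visited by one member. Countably many of these intervals cover their union, up to a countable set. So $V>0$ a.e. on $(l,r)$ in both cases.

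*Step 3: decay in the travel-time metric.* For $\nu>0$, define
$$\Theta(\xi)=\int_0^\xi\frac{\mathbf 1_{(l,r)}(s)}{V(s)+\nu}\,ds,\qquad k_p(\xi,\tau)=e^{-\lambda_p|\Theta(\xi)-\Theta(\tau)|}.$$
By (B1) and (6), $\Theta(x(t))$ is $1$-Lipschitz in $t$ for every member of $\mathcal S$.

In Case 1, give the solution an artificial past. For $s<t_0$, set $x(s)=\xi_0$ and let $f_p(s)$ be a fixed point of $F_p(\xi_0)$ within $\varepsilon$ of $x_p(t_0)$. The Lipschitz property is preserved. In both cases, (3) then shows that at a time $t$ with $x(t)=\xi$,
$$\Big|x_p(t)-\int_0^\infty\lambda_pe^{-\lambda_ps}f_p(t-s)\,ds\Big|\le\varepsilon k_p(\xi,\xi_0).$$
In Case 1 this uses $t-t_0\ge|\Theta(\xi)-\Theta(\xi_0)|$. In Case 2 the left side is zero.

Let $\xi\in(l,r)$ be regular. Every $\tau$ between $\xi$ and $x(t-s)$ satisfies $|\Theta(\tau)-\Theta(\xi)|\le s$. Therefore
$$-m_p\{\tau<\xi:\Theta(\xi)-\Theta(\tau)\le s\}\le\sigma_p\big(f_p(t-s)-F_p(\xi)\big)\le m_p\{\tau>\xi:\Theta(\tau)-\Theta(\xi)\le s\}.$$
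Integrate against $\lambda_pe^{-\lambda_ps}ds$. For every $\boldsymbol y\in\mathcal K_\xi$, we get
$$-\int_{\tau<\xi}k_p(\xi,\tau)\,dm_p-\varepsilon k_p(\xi,\xi_0)\ \le\ \sigma_p\big(y_p-F_p(\xi)\big)\ \le\ \int_{\tau>\xi}k_p(\xi,\tau)\,dm_p+\varepsilon k_p(\xi,\xi_0).\tag{7}$$

*Step 4: integration over levels.* For two states of the same level and any $\lambda>0$,
$$S(\boldsymbol y)-S(\boldsymbol y')=\sum_p(\lambda_p-\lambda)(y_p-y'_p).$$
So (7) gives
$$V(\xi)\le\sum_p|\lambda_p-\lambda|\Big(\int k_p(\xi,\tau)\,dm_p(\tau)+2\varepsilon k_p(\xi,\xi_0)\Big).\tag{8}$$

Take regular levels $\alpha<\beta$ in $(l,r)$. Substituting $u=\Theta(\xi)$ shows that, for every $\tau$,
$$\int_\alpha^\beta\lambda_pk_p(\xi,\tau)\Theta'(\xi)\,d\xi\le I_p(\tau):=\mathbf 1_{\tau>\alpha}\big(1-k_p(\alpha,\tau)\big)+\mathbf 1_{\tau<\beta}\big(1-k_p(\beta,\tau)\big)\le2 .$$
Multiply (8) by $\Theta'$ and integrate:
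$$\int_\alpha^\beta\frac{V}{V+\nu}\le\sum_p\Big|1-\frac\lambda{\lambda_p}\Big|\Big(\int I_p\,dm_p+4\varepsilon\Big).\tag{9}$$
By Step 2, the left side tends to $\beta-\alpha$ as $\nu\to0$.

*Part 1.* Use $I_p\le2$ in (9). Let $\nu\to0$, then $\varepsilon\to0$, and then $\alpha\to l$ and $\beta\to r$. This gives the first inequality. For the second, take $\lambda=\frac{2\kappa}{\kappa+1}\min_p\lambda_p$, for which $|1-\lambda/\lambda_p|\le\frac{\kappa-1}{\kappa+1}$ for all $p$.

*Part 2.* Let $\lambda$ be the common rate of the coordinators, or any of the rates if there are no coordinators. Only anticoordinating classes contribute to (9), and each has $|1-\lambda/\lambda_p|\le\kappa-1$.

Take $\boldsymbol y\in\mathcal K_\alpha$ and $\boldsymbol y'\in\mathcal K_\beta$. For an anticoordinating class, (7) gives
$$\int_{\tau>\alpha}\big(1-k_p(\alpha,\tau)\big)dm_p\le y_p+\varepsilon,\qquad\int_{\tau<\beta}\big(1-k_p(\beta,\tau)\big)dm_p\le\rho_p-y'_p+\varepsilon .$$
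Summed over these classes, the two right sides total at most $\alpha+(1-\beta)+2n\varepsilon$. Taking the same limits in (9), we obtain
$$r-l\le(\kappa-1)\big(1-(r-l)\big),$$
that is, $r-l\le1-1/\kappa$.

*Part 3.* Let $\xi^*$ be the only equilibrium level. The interval $\sum_pF_p(\xi)-\xi$ has a closed graph and contains zero only at $\xi^*$. It is nonnegative at $0$ and nonpositive at $1$. Hence it is positive below $\xi^*$ and negative above, and it is bounded away from zero outside any neighborhood of $\xi^*$.

The bounded function $P=\sum_px_p/\lambda_p$ satisfies $\dot P\in\sum_pF_p(x)-x$. If $x(t)$ never equals $\xi^*$, then $P$ is monotone. So $x$ spends a finite time outside each neighborhood of $\xi^*$, and, being Lipschitz, it converges. This contradicts $l<r$.

Consider, then, a time $t$ after a visit to $\xi^*$, and let $s\le t$ be the time of the latest visit. If $x(t)<\xi^*$, then $P(t)\ge P(s)$, and so
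$$\frac{x(t)}{\min_p\lambda_p}\ge P(t)\ge P(s)\ge\frac{\xi^*}{\max_p\lambda_p}.$$
Thus $x(t)\ge\xi^*/\kappa$. The same argument with $\sum_p(\rho_p-x_p)/\lambda_p$ gives $1-x(t)\ge(1-\xi^*)/\kappa$. These two bounds confine $x(t)$ to an interval of length $1-1/\kappa$. ∎

### F. Proof of Theorem 3

The upper bound follows from Theorem 1 and Part 2 of Theorem 2. For the lower bound, rescale time so that $\lambda_{\rm a}=1$ and $\lambda_{\rm c}=\kappa>1$.

Put $a=1/(2\kappa)$, choose $\theta\in(0,a/2)$, and set
$$b=\frac a2-\theta,\qquad c=a-\frac{2\theta(\kappa-1)}{\kappa},\qquad\ell=\frac{1-a-c}{2}>(\kappa-1)a .$$
For $0\le w\le\ell$, define a profile as follows.

- Anticoordinators of mass $a$ and coordinators of mass $c$ have thresholds uniform on $[\frac12-w,\frac12+w]$. For $w=0$ these are atoms at $\frac12$.
- Further coordinators have thresholds of density one on $[\frac12-\ell,\frac12+\ell]$.

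Let $\zeta=x-\frac12$ and $y=x_{\rm a}-\frac a2$. Let $\chi=\zeta/w$ for $|\zeta|\le w$, and $\chi=\operatorname{sgn}\zeta$ otherwise. Except when $w=\zeta=0$, the dynamics (1) read
$$\dot\zeta=(\kappa-1)(b\chi+y)-\kappa\operatorname{sgn}(\zeta)(|\zeta|-\ell)^+,\qquad\dot y=-\tfrac a2\chi-y.\tag{10}$$

An *excursion* is a maximal time interval on which $|\zeta|>w$. It is *upper* or *lower* according to the sign of $\zeta$. On an excursion, $u=\frac a2+y\operatorname{sgn}\zeta\in[0,a]$ is the mass of anticoordinators who have yet to react, and
$$\dot u=-u,\qquad\frac{d|\zeta|}{dt}=(\kappa-1)(u-\theta)-\kappa(|\zeta|-\ell)^+.\tag{11}$$

Let $K=a/(2b(\kappa-1))$, and take $w$ so small that $2Kw<b/2$ and $w<(\kappa-1)b$. Put
$$u_*=a-\theta-2Kw>\theta,\qquad H=\min\Big\{\ell,\ (\kappa-1)\Big(u_*-\theta-\theta\ln\frac{u_*}{\theta}\Big)\Big\}.$$

For $w>0$, system (10) is linear in the strip $|\zeta|\le w$. Its trace there is $(\kappa-1)b/w-1>0$, and its determinant is $(\kappa-1)\theta/w>0$. So the origin is a source. Since $\mathcal X$ is bounded, we have the following escape property.

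> **(E)** Solutions that start in the strip at distance at least $\varrho>0$ from the origin leave the strip within a time that depends only on $\varrho$ and the parameters.

**Lemma 2.** *Take any solution if $w>0$. If $w=0$, take any solution for which $\zeta$ does not vanish identically on an interval. There are constants $T_0,T_1$, independent of the solution, with $T_1=0$ when $w=0$, such that:*

1. *every excursion lasts at most $T_0$;*
2. *within time $T_1$ after an excursion ends, another starts on the opposite side, and it reaches $|\zeta|\ge H$;*
3. *$|y|\ge b/2$ between these two excursions.*

*Proof.* By (11), at time $t$ into an excursion, $0<|\zeta|\le\frac12+(\kappa-1)(a-\theta t)$. This proves the first claim.

Every excursion ends with $u<\theta$. Otherwise $u\ge\theta$ throughout, so $\frac d{dt}(|\zeta|-w)\ge-\kappa(|\zeta|-w)$, and $|\zeta|$ cannot return to $w$. By symmetry, we may consider an upper excursion that ends at time $t_1$. Then $y(t_1)<-b$.

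Suppose $w>0$. In the strip, (10) gives
$$\frac d{dt}(y+K\zeta)=\frac\theta b\,y .$$
So $y+K\zeta$ decreases while $y<0$. It follows that
$$y<-b+K(w-\zeta)\le-b+2Kw<-b/2$$
for as long as the solution remains in the strip. By (E), it leaves within a bounded time. It cannot leave through $\zeta=w$, where $y<-b$ forces $\dot\zeta<0$. Hence a lower excursion starts, with $u=\frac a2-y\ge u_*$.

Suppose $w=0$. On a short interval after $t_1$, we still have $y<-b$. There, (11) prevents an upper excursion from starting. A lower excursion cannot end there, because $\frac a2-y>\theta$. Since $\zeta$ vanishes on no interval, a lower excursion starts at $t_1$ itself, again with $u\ge u_*$.

In both cases, (11) gives $|\zeta|\ge w+(\kappa-1)\big(u_*(1-e^{-t})-\theta t\big)$ at time $t\le\ln(u_*/\theta)$ into the new excursion, unless $|\zeta|$ has already reached $\ell$. So the excursion reaches $H$. ∎

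Now take $w>0$. The origin is the only equilibrium, because excursions end and the strip contains no other. By (E) and Lemma 2, every other solution has swing at least $2H$. As $\theta,w\to0$,
$$2H\to2(\kappa-1)a=1-1/\kappa .\qquad∎$$

### G. Proofs of Theorem 4 and Corollary 2

Denote the rates by $\lambda_1,\dots,\lambda_d$. By (B4), choose $k$ so that $\Gamma-kh^\top$ has eigenvalues $-\lambda_j$, with real eigenvectors $v_j$. If $h^\top v_j=0$, then $v_j$ would be an eigenvector of $\Gamma$, contradicting observability. So we may normalize $h^\top v_j=1$.

Write $z=\sum_jw_jv_j$ and $ku+g(u)=\sum_j\lambda_j\varphi_j(u)v_j$. Then (2) becomes
$$\dot w_j=\lambda_j\big(\varphi_j(u)-w_j\big),\qquad u=h^\top z=\sum_jw_j.\tag{12}$$

Choose $R>\sup_{\mathcal B}|h^\top z|$, and let $J=[\frac12-\eta R,\frac12+\eta R]$ for small $\eta>0$. At $\tau=\frac12+\eta u\in J$, give the coordinators of rate $\lambda_j$ the density $1+\varphi_j'(u)^+$. Give the anticoordinators of that rate the density $1+\varphi_j'(u)^-$.

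These masses are $O(\eta)$. On $J$, the two responses sum to $b_j+\eta\varphi_j(u)$ for a constant $b_j=O(\eta)$. Add coordinators of rate $\lambda_j$ and mass $\frac1{2d}-b_j$, spread uniformly below $J$. Add more, spread uniformly above $J$, until the two classes of rate $\lambda_j$ have total mass $1/d$. Both added masses are positive for small $\eta$. On $J$, the two responses now sum to $\frac1{2d}+\eta\varphi_j(u)$.

Let $y_j\in[0,1/d]$ be the sum of the two state coordinates of rate $\lambda_j$. Set
$$w_j=\frac1\eta\Big(y_j-\frac1{2d}\Big),\qquad\pi(\boldsymbol x)=\sum_jw_jv_j .$$
Then $x=\frac12+\eta\sum_jw_j$, and $\pi(\mathcal X)\supset\mathcal B$ for small $\eta$. While $x\in J$, the dynamics (1) imply (12). Solutions of (12) are unique, and a solution in $\mathcal B$ corresponds to levels in the interior of $J$. This proves Theorem 4.

Chua's circuit has the form (2) with $h=(1,0,0)^\top$, and it is observable because $a_1a_3\neq0$. Apply Theorem 4 with $\mathcal B$ the compact invariant set in (B5). The densities are bounded, so (1) is a Lipschitz differential equation. The set $\pi^{-1}(\mathcal B)\cap\mathcal X$ is compact and forward invariant, and the flow on $\mathcal B$ is a factor of the dynamics on this set. Topological entropy does not increase under factor maps, which proves Corollary 2. ∎

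### H. Proof of Theorem 5

The statements on the oscillation follow from Proposition 1 and Theorems 1 and 2.

For the last statement, start the chain from $\mu^N$. The vector of strategies at the last multiple of $\Delta$ not exceeding $U_N$ has law $\mu^N$. Its state is within $1/N$ of $\boldsymbol x^N(U_N)$. Now apply Theorem 1 and the second claim of Proposition 1. ∎

### I. Proof of Theorem 6

Use the profiles of Appendix F, with $\theta$ and $w$ small enough that $2H\ge L+\varepsilon/2$.

*Part 1.* Take $w=0$ and $N$ odd. Give threshold $\frac12$ to $\lfloor aN\rfloor$ anticoordinators and $\lfloor cN\rfloor$ coordinators. Let the remaining agents be coordinators with evenly spaced thresholds in $[\frac12-\ell,\frac12+\ell]$.

The inclusion (1) has solutions that rest at level $\frac12$. We show that the chain does not follow them. Put
$$Z=x^N-\frac{N+1}{2N},$$
which is a multiple of $1/N$ at update times. By *drift* we mean the conditional mean of one increment divided by $\Delta$.

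If $Z>0$, every agent observes a proportion above $\frac12$, and the drift of $Z^+$ is that of $x^N$. If $Z=0$, only upward switches change $Z^+$, and every $\mathtt B$-player observes a proportion above $\frac12$. The drift of $Z^+$ is then at least the net drift that $x^N$ would have if all agents observed that proportion. If $Z<0$, the drift of $Z^+$ is zero. Hence, uniformly over states,
$$\text{drift of }Z^+\ \ge\ \mathbf 1_{Z\ge0}\big[(\kappa-1)(x^N_{\rm a}-\theta)-\kappa(|Z|-\ell)^+-o(1)\big].\tag{13}$$
When $Z\le0$, every $\mathtt A$-player observes a proportion below $\frac12$, and when $Z<0$ every agent does. The same reasoning gives
$$\text{drift of }Z^-\ \ge\ \mathbf 1_{Z\le0}\big[(\kappa-1)(a-x^N_{\rm a}-\theta)-\kappa(|Z|-\ell)^+-o(1)\big].\tag{14}$$

Let $M^\pm$ be the martingale parts of $Z^\pm$, and let $T=4T_0$. Take any sequence of sample paths and windows of length $T$, with $N\to\infty$, on which $M_{\rm c},M_{\rm a},M^+,M^-$ are $o(1)$-small. As in Appendix B, a subsequence converges uniformly to a solution of (1).

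Suppose this solution has $\zeta\equiv0$ on an interval $I$. Since $\theta<a/2$, we can shrink $I$ so that one of $x_{\rm a}-\theta$ and $a-x_{\rm a}-\theta$ has a positive lower bound on $I$. Also $Z^\pm\to0$ uniformly on $I$.

In the first case, (13) shows that the time spent in $\{Z\ge0\}$ during $I$ tends to zero. Passing to the limit in (5), the solution obeys on $I$ the equations (11) of a lower excursion. Thus $u=a-x_{\rm a}$ satisfies both $\dot u=-u$ and $0=(\kappa-1)(u-\theta)$. This is impossible because $\theta>0$. In the second case, (14) gives the same contradiction with $u=x_{\rm a}$.

So $\zeta$ vanishes on no interval, and Lemma 2 applies. Some excursion is under way by time $T_0$ into the window. It and the next two end by time $4T_0$. Hence the limit oscillates by at least $2H$ on the window.

It follows that there is $\delta>0$ such that, for all large odd $N$, every path whose four martingales are $\delta$-small on a window oscillates by at least $L$ there. By (B3), the four martingales are $\delta$-small with probability at least $1-8e^{-\gamma N}$.

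*Part 2.* Take $w>0$, and let $\boldsymbol e$ be the equilibrium $\zeta=y=0$. We may decrease $\varrho$ so that $\varrho\le\varepsilon/2$ and the ball of radius $2\varrho$ about $\boldsymbol e$ lies in the box $\{|\zeta|<w,\ |y|<b/2\}$.

By (E) and Lemma 2, there is $T$ with the following property. Every solution that starts at distance at least $\varrho/2$ from $\boldsymbol e$ oscillates by at least $2H$ on $[0,T]$ and is outside the box at time $T$.

Apply Lemma 1 with accuracy $\varrho/2$, and call its exponent $2\gamma$. By a union bound, with probability at least $1-4e^{-\gamma N}$, the path is within $\varrho/2$ of a solution in each of the first $\lfloor e^{\gamma N}\rfloor$ windows.

On this event, suppose the path begins a window at distance at least $\varrho$ from $\boldsymbol e$. It then oscillates by at least $2H-\varrho\ge L$ in that window and ends it at distance at least $\varrho$ from $\boldsymbol e$. Induction over the windows completes the proof. ∎
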